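\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[text={6.5in,8.75in},centering]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\tr}{\mathrm{tr}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1:}}{\hfill$\Box$\par\medskip}

\title{A short proof of the identifiability theorem for reflexive path models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prompted by the role of identifiability in the choice among methods of path analysis, we give a short proof of the main result of Cook and Forzani (2020). That result says which parameters of a reflexive model with two constructs are identifiable, and it expresses the correlation between the predicted constructs through a trace. A change of parameters removes the two construct variances from both the distribution of the indicators and the normalizing constraints. The negative assertions are then immediate, and the positive ones follow from two matrix products.
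\end{abstract}

\section{Introduction}\label{sec:intro}

Social scientists often wish to know how strongly two traits are related when neither can be observed. A reflexive path model treats each trait as a latent construct that is seen only through a block of noisy indicators. Whether such models should be fitted by partial least squares (PLS) or by structural equation modeling (SEM) is disputed, with \citet{Henseler2014} and \citet{Ronkko2016} representing the two sides. Before methods can be compared, one needs to know which quantities the distribution of the indicators determines at all.

\citet{CF2020} addressed this question for two constructs whose measurement errors may be correlated within blocks. Their Proposition 3.1, on which their later analysis rests, says that the correlation between the constructs is not identifiable, whereas the correlation between their regressions on the indicators is identifiable up to sign. It gives a formula for the latter and classifies the remaining parameters. Our purpose is to prove all of that proposition by a short argument that uses only the normal regression formula and the fact that positive definiteness survives a small perturbation. We refer throughout to the arXiv article of 2020, and have not compared it with the later treatment in \citet{CF2023}.

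\subsection{Latent models for cross-covariance}

The closest earlier work is by \citet{WR2001}, who studied the same model with constructs of unit variance. They showed that it generates exactly the covariance matrices whose cross-covariance block has rank one, apart from the case of independent blocks. They also described the parameter values that fit a given matrix, and found that the absolute correlation between the constructs ranges over an interval with upper end 1. They did not consider the regressions of the constructs on the indicators. The idea of letting the error covariances absorb a change in the loadings, which we use below, is in their work. It appears also in the latent variable model for canonical correlations of \citet{BJ2005}.

Our other ingredients are known as well. The normalized factorization of the cross-covariance is the rank-one case of the canonical analysis of \citet{Hotelling1936}, and it is the form used for composite models by \citet{Dijkstra2017}. The moment equations in our Lemma~\ref{lem:par} occur in the calculations of \citet{CF2020}. What we contribute is the arrangement: we read those equations as a change of parameters that separates what the indicators determine from two numbers that they do not.

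\subsection{Outline}

Section~\ref{sec:model} sets out the model, and Section~\ref{sec:rrr} gives the change of parameters and the main result. Sections~\ref{sec:sem} and~\ref{sec:bias}, which the main proof does not need, recover the companion results on SEM and bias in sharp form. Section~\ref{sec:compare} compares the argument with its predecessors. All proofs are in Appendix~\ref{app:proofs}, and degenerate models are treated in Appendix~\ref{app:boundary}.

\section{The reflexive model}\label{sec:model}

Let $X\in\mathbb{R}^p$ and $Y\in\mathbb{R}^r$ be the indicators of real constructs $\xi$ and $\eta$. Only the centered constructs affect the indicators, so we take $E(\xi)=E(\eta)=0$ and write
\begin{equation}\label{model}
X=\mu_X+\beta_{X|\xi}\,\xi+\epsilon_{X|\xi},\qquad
Y=\mu_Y+\beta_{Y|\eta}\,\eta+\epsilon_{Y|\eta}.
\end{equation}
The vectors $(\xi,\eta)^T$, $\epsilon_{X|\xi}$ and $\epsilon_{Y|\eta}$ are independent and normal, with mean zero and covariance matrices $\Sigma_{\xi,\eta}$, $\Sigma_{X|\xi}$ and $\Sigma_{Y|\eta}$. Until Appendix~\ref{app:boundary} these three matrices are positive definite. The entries of $\Sigma_{\xi,\eta}$ are $\sigma_\xi^2$, $\sigma_\eta^2$ and $\sigma_{\xi\eta}$. The scales of the constructs are fixed by the \emph{regression constraints}
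\[
\var\{E(\xi\mid X)\}=\var\{E(\eta\mid Y)\}=1.
\]
For jointly normal $U$ and $V$ we write $\Sigma_V=\var(V)$, $\Sigma_{UV}=\cov(U,V)$ and $\beta_{U|V}=\Sigma_{UV}\Sigma_V^{-1}$. The normal regression formula is then
\begin{equation}\label{normal}
E(U\mid V)=E(U)+\beta_{U|V}\{V-E(V)\}.
\end{equation}

Call two parameter values \emph{equivalent} if they give the same distribution of $(X,Y)$. A quantity is \emph{identifiable} at a parameter value if it is the same at all equivalent values, and \emph{identifiable up to sign} if it can change only by a factor $-1$. Here $E(\xi\mid X)$ and $E(\eta\mid Y)$ are regarded as functions of the indicators. Our assertions, both positive and negative, hold at every parameter value that meets their hypotheses.

\section{Reduced rank regression and identifiability}\label{sec:rrr}

In place of the loadings and error covariances, we use as parameters $\Sigma_X$, $\Sigma_Y$ and
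\[
a=\Sigma_{Y\eta},\qquad b=\Sigma_{X\xi},\qquad
s=\sigma_\xi^2,\qquad t=\sigma_\eta^2,\qquad \rho=\sigma_{\xi\eta}/(st).
\]
Let $\theta=(\mu_X,\mu_Y,\Sigma_X,\Sigma_Y,a,b,\rho)$ collect all the parameters other than $s$ and $t$. The following lemma shows the reason for this choice.

\begin{lemma}\label{lem:par}
Model (\ref{model}) is parameterized by $(\theta,s,t)$ through
\begin{equation}\label{par}
\begin{aligned}
\beta_{X|\xi}&=b/s, &\quad \Sigma_{X|\xi}&=\Sigma_X-bb^T/s,\\
\beta_{Y|\eta}&=a/t, &\quad \Sigma_{Y|\eta}&=\Sigma_Y-aa^T/t,
\end{aligned}
\qquad
\Sigma_{\xi,\eta}=\begin{pmatrix}s&\rho st\\ \rho st&t\end{pmatrix},
\end{equation}
subject only to these three covariance matrices being positive definite. The cross-covariance is
\begin{equation}\label{cross}
\Sigma_{YX}=\rho\,ab^T,
\end{equation}
and the regression constraints are
\begin{equation}\label{unit}
b^T\Sigma_X^{-1}b=a^T\Sigma_Y^{-1}a=1.
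\end{equation}
Thus neither the distribution of $(X,Y)$ nor the constraints involve $s$ or $t$.
\end{lemma}

We can now state the main result, which is Proposition 3.1 of \citet{CF2020}. They take $\Sigma_{YX}$ to have rank one, and we record this as the hypothesis $\Sigma_{YX}\neq0$.

\begin{prop}\label{prop:main}
Assume model (\ref{model}) with $\Sigma_{YX}\neq0$.
\begin{enumerate}
\item[(i)] Each of $\mu_X$, $\mu_Y$, $\Sigma_X$, $\Sigma_Y$, $\Sigma_{YX}$ and $\beta_{Y|X}$ is identifiable. There are vectors $A$ and $B$ with $\Sigma_{YX}=AB^T$, so that $\beta_{Y|X}=AB^T\Sigma_X^{-1}$, and neither vector is identifiable.
\end{enumerate}
If the regression constraints are imposed, then the following also hold.
\begin{enumerate}
\item[(ii)] The correlation between the predicted constructs satisfies
\[
|\cor\{E(\xi\mid X),E(\eta\mid Y)\}|
=\frac{|\sigma_{\xi\eta}|}{\sigma_\xi^2\sigma_\eta^2}
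=\tr^{1/2}(\beta_{X|Y}\beta_{Y|X})
=\tr^{1/2}(\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{YX}\Sigma_X^{-1}).
\]
\item[(iii)] Each of $\cor\{E(\xi\mid X),E(\eta\mid Y)\}$, $\sigma_{\xi\eta}/(\sigma_\xi^2\sigma_\eta^2)$, $\Sigma_{X\xi}$, $\Sigma_{Y\eta}$, $E(\xi\mid X)$ and $E(\eta\mid Y)$ is identifiable up to sign.
\item[(iv)] None of $\sigma_\xi^2$, $\sigma_\eta^2$, $\sigma_{\xi\eta}$, $\beta_{X|\xi}$, $\beta_{Y|\eta}$, $\Sigma_{X|\xi}$, $\Sigma_{Y|\eta}$ and $\cor(\xi,\eta)$ is identifiable.
\end{enumerate}
\end{prop}

The two lists have a single explanation. The quantities in (iii) are functions of $\theta$, which the distribution of the indicators determines apart from signs. Those in (iv) vary with $s$ or $t$, which do not enter that distribution.

\section{SEM}\label{sec:sem}

SEM requires some of the errors within a block, and usually all of them, to be uncorrelated. By (\ref{par}), a zero in position $(i,j)$ of $\Sigma_{X|\xi}$ is the equation
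\begin{equation}\label{zero}
(\Sigma_X)_{ij}=b_ib_j/s,
\end{equation}
which either determines $s$ or does not involve it. This gives an exact criterion.

\begin{prop}\label{prop:sem}
Assume the regression constraints and $\Sigma_{YX}\neq0$. Restrict the model by requiring $\Sigma_{X|\xi}$ and $\Sigma_{Y|\eta}$ to vanish on given sets $J_X$ and $J_Y$ of off-diagonal positions.
\begin{enumerate}
\item[(i)] Each of $\sigma_\xi^2$ and $\Sigma_{X|\xi}$ is identifiable if and only if $b_ib_j\neq0$ for some $(i,j)\in J_X$.
\item[(ii)] Each of $\sigma_\eta^2$ and $\Sigma_{Y|\eta}$ is identifiable if and only if $a_ia_j\neq0$ for some $(i,j)\in J_Y$.
\item[(iii)] $|\cor(\xi,\eta)|$ is identifiable if and only if both conditions hold.
\end{enumerate}
\end{prop}

Since $A$ and $B$ are nonzero multiples of $a$ and $b$, sufficiency in (i) and (ii) is Proposition 4.1 of \citet{CF2020}. It is a relative of the two-indicator rule of factor analysis \citep{Bollen1989}.

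\section{Bias}\label{sec:bias}

Under the regression constraints the two measures of association are
\[
\cor\{E(\xi\mid X),E(\eta\mid Y)\}=\rho,\qquad \cor(\xi,\eta)=\rho\sqrt{st};
\]
see (\ref{prod1}) for the first. Now $1/s=\var\{E(\xi\mid X)\}/\var(\xi)$ is the fraction of the variance of $\xi$ explained by $X$, which does not depend on the scale of $\xi$, and similarly for $1/t$. The ratio $(st)^{-1/2}$ of the two measures is therefore the bias factor of \citet[Section 5]{CF2020}, an instance of the attenuation described by \citet{Spearman1904}. The next proposition gives its possible values.

\begin{prop}\label{prop:range}
Let $\Sigma_X$ and $\Sigma_Y$ be positive definite, and let $\theta$ satisfy (\ref{unit}) with $\rho\neq0$. Then $(\theta,s,t)$ belongs to the model if and only if
\begin{equation}\label{range}
s>1,\qquad t>1,\qquad \rho^2st<1.
\end{equation}
Under the regression constraints, the values equivalent to such a point are exactly those reached by moving $(s,t)$ within (\ref{range}) and by the sign changes $(a,\rho)\mapsto(-a,-\rho)$ and $(b,\rho)\mapsto(-b,-\rho)$. Over these values $|\cor(\xi,\eta)|$ fills the interval $(|\rho|,1)$.
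\end{prop}

This is the feasible set of \citet[Section 2.6]{WR2001} in closed form, less the boundary points at which a covariance matrix is singular. Their least feasible correlation, which they define through eigenvalue conditions, is thus the number $|\rho|$ given by Proposition~\ref{prop:main}(ii). For the example in their Section 2.7, $\Sigma_X=7I_3$, $\Sigma_Y=\mathrm{diag}(9,5)$ and $\Sigma_{XY}=(1,2,3)^T(1,1/2)$. The trace is $2(1/9+1/20)=29/90$, in agreement with their bound $\sqrt{290}/30$.

\section{Comparisons}\label{sec:compare}

\paragraph{What is saved in the positive assertions?}
The proof of \citet{CF2020} computes the joint covariance matrix of $(X,Y,\xi,\eta)$ and chooses a factorization $\Sigma_{YX}=AB^T$. It then introduces two constants that link $A$ and $B$ to $a$ and $b$, solves for them, and argues that the results do not depend on the factorization chosen. The identity $\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{YX}=\rho^2bb^T$ replaces these steps. Its left side is already identifiable, so it gives the trace formula and the identification of $b$ together.

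\paragraph{What is different in the negative assertions?}
The original argument replaces $(\xi,\eta)$ with $(C\xi,\eta/C)$. This multiplies $\var\{E(\xi\mid X)\}$ by $C^2$, so it violates the regression constraints unless $C^2=1$, and it leaves $\sigma_{\xi\eta}$ and $\cor(\xi,\eta)$ unchanged. It therefore does not establish part (iv). Varying $(s,t)$ with $\theta$ fixed preserves the constraints and changes all eight quantities at once.

\paragraph{Is an eigenvalue analysis needed?}
No. \citet{WR2001} take a singular value decomposition of $\Sigma_{XY}$ and follow the smallest eigenvalues of the two error covariances as a scale varies, relying on two matrix lemmas proved elsewhere. Their aim includes an existence theorem that Proposition~\ref{prop:main} does not require. When $\Sigma_X$ and $\Sigma_Y$ are nonsingular, that theorem and their feasible set both follow here from the Cauchy--Schwarz inequality; see Appendix~\ref{app:boundary}. Their theorem also covers singular $\Sigma_X$ and $\Sigma_Y$, for which the formula in Proposition~\ref{prop:main} is undefined.

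\paragraph{Is any generality lost?}
No. Appendix~\ref{app:boundary} shows that Proposition~\ref{prop:main} is false without the hypothesis $\Sigma_{YX}\neq0$. It also shows that the result persists when the construct and error covariances may be singular, except that (iv) is false if the predicted constructs are perfectly correlated.

\appendix

\section{Proofs}\label{app:proofs}

The first two proofs make up the whole argument for the main result.

\begin{proofof}{Lemma~\ref{lem:par}}
Taking covariances in (\ref{model}) gives
\[
b=s\beta_{X|\xi},\qquad \Sigma_X=\Sigma_{X|\xi}+s\beta_{X|\xi}\beta_{X|\xi}^T,
\]
and the corresponding equations for $a$ and $\Sigma_Y$. For $s,t>0$, these equations and $\rho=\sigma_{\xi\eta}/(st)$ hold if and only if (\ref{par}) holds, so the change of parameters is invertible. Next, $\Sigma_{YX}=\sigma_{\xi\eta}\beta_{Y|\eta}\beta_{X|\xi}^T=\rho ab^T$. Finally, by (\ref{normal}),
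\begin{equation}\label{scores}
E(\xi\mid X)=b^T\Sigma_X^{-1}(X-\mu_X),\qquad
E(\eta\mid Y)=a^T\Sigma_Y^{-1}(Y-\mu_Y),
\end{equation}
and these have variances $b^T\Sigma_X^{-1}b$ and $a^T\Sigma_Y^{-1}a$.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:main}}
By (\ref{cross}), none of $\rho$, $a$ and $b$ is zero.

(i) The six quantities are functions of the moments of $(X,Y)$. The vectors $A=c\rho a$ and $B=b/c$ give the same product $AB^T=\Sigma_{YX}$ for every $c\neq0$.

(ii) From (\ref{cross}), (\ref{unit}) and (\ref{scores}),
\begin{align}
\cor\{E(\xi\mid X),E(\eta\mid Y)\}&=a^T\Sigma_Y^{-1}(\rho ab^T)\Sigma_X^{-1}b=\rho,\label{prod1}\\
\Sigma_{XY}\Sigma_Y^{-1}\Sigma_{YX}&=(\rho ba^T)\Sigma_Y^{-1}(\rho ab^T)=\rho^2bb^T.\label{prod2}
\end{align}
Multiplying (\ref{prod2}) on the right by $\Sigma_X^{-1}$ gives $\beta_{X|Y}\beta_{Y|X}$, whose trace is thus $\rho^2b^T\Sigma_X^{-1}b=\rho^2$.

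(iii) By (ii), $\rho^2$ is identifiable, and then by (\ref{prod2}) so is $bb^T$. This determines $\rho$ and $b$ up to sign, and by symmetry the same holds for $a$. Equations (\ref{scores}) and (\ref{prod1}) give the rest.

(iv) Fix $\theta$ and replace $(s,t)$ with $(\lambda s,\lambda t)$, where $\lambda>1$ is close enough to 1 that the three covariance matrices in (\ref{par}) stay positive definite. By Lemma~\ref{lem:par}, the new value satisfies the regression constraints and gives the same distribution of $(X,Y)$. The eight quantities listed are
\[
s,\quad t,\quad \rho st,\quad b/s,\quad a/t,\quad
\Sigma_X-bb^T/s,\quad \Sigma_Y-aa^T/t,\quad \rho\sqrt{st},
\]
and each of them has changed.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:sem}}
The quantities $\Sigma_X$, $bb^T$ and $|\rho|$ remain identifiable in the restricted model. If $b_ib_j\neq0$ for some $(i,j)\in J_X$, then (\ref{zero}) determines $s$, and (\ref{par}) determines $\Sigma_{X|\xi}$. Otherwise no restriction involves $s$. A small change in $s$, with $\theta$ and $t$ fixed, then gives an equivalent value in the restricted model at which $s$, $\Sigma_{X|\xi}$ and $|\cor(\xi,\eta)|=|\rho|\sqrt{st}$ all differ. The same argument applies to $t$. If both conditions hold, then $s$ and $t$ are determined, and so is $|\rho|\sqrt{st}$.
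\end{proofof}

\begin{proofof}{Proposition~\ref{prop:range}}
We may assume $s,t>0$. By (\ref{unit}) and the Cauchy--Schwarz inequality, $(w^Tb)^2\leq w^T\Sigma_Xw$ for all $w\in\mathbb{R}^p$. Hence
\[
w^T\Sigma_{X|\xi}w\geq(1-1/s)\,w^T\Sigma_Xw,
\]
with equality at $w=\Sigma_X^{-1}b\neq0$. So $\Sigma_{X|\xi}$ is positive definite exactly when $s>1$, and likewise $\Sigma_{Y|\eta}$ exactly when $t>1$. The third condition comes from $\det\Sigma_{\xi,\eta}=st(1-\rho^2st)$.

By Proposition~\ref{prop:main}, equivalent values share $\mu_X$, $\mu_Y$, $\Sigma_X$ and $\Sigma_Y$, and they share $a$ and $b$ up to sign. Once these signs are chosen, (\ref{cross}) fixes $\rho$. Conversely, the stated changes preserve (\ref{cross}), (\ref{unit}) and (\ref{range}). Finally, $st$ fills $(1,\rho^{-2})$ on the region (\ref{range}), so $|\rho|\sqrt{st}$ fills $(|\rho|,1)$.
\end{proofof}

\section{Boundary cases}\label{app:boundary}

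\paragraph{Uncorrelated blocks.}
Under the regression constraints, $\Sigma_{YX}=0$ means $\rho=0$. The proof of Proposition~\ref{prop:main}(ii) still applies, but (iii) can fail. Take $p\geq2$, zero means, $\Sigma_X=I_p$, $\Sigma_Y=I_r$, $\rho=0$ and $s=t=2$. Every pair of unit vectors $a$ and $b$ then gives a model that satisfies the constraints and makes $(X,Y)$ standard normal. Thus neither $\Sigma_{X\xi}=b$ nor $E(\xi\mid X)=b^TX$ is identifiable up to sign.

\paragraph{Singular covariance matrices.}
Let $\Sigma_{\xi,\eta}$, $\Sigma_{X|\xi}$ and $\Sigma_{Y|\eta}$ be only positive semidefinite, with $\Sigma_X$ and $\Sigma_Y$ nonsingular and $\Sigma_{YX}\neq0$. The last condition forces $s,t>0$. Lemma~\ref{lem:par} therefore holds with ``semidefinite'' in place of ``definite'', and the proofs of Proposition~\ref{prop:main}(i)--(iii) are unchanged. The proof of Proposition~\ref{prop:range} gives the region
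\begin{equation}\label{closed}
s\geq1,\qquad t\geq1,\qquad \rho^2st\leq1.
\end{equation}
If $|\rho|<1$, this region contains both $s=t=1$ and $s=t=1/|\rho|$. All eight quantities in (iv) differ between these two points, so (iv) holds. If $|\rho|=1$, the region is the single point $s=t=1$, so the construct variances are identifiable and (iv) is false.

\paragraph{Existence.}
Suppose that $(X,Y)$ is any normal vector with $\Sigma_X$ and $\Sigma_Y$ nonsingular and $\Sigma_{YX}$ of rank one. Scale the two factors of $\Sigma_{YX}$ so that (\ref{cross}) and (\ref{unit}) hold. As in (\ref{prod1}), $\rho$ is the correlation between $b^T\Sigma_X^{-1}X$ and $a^T\Sigma_Y^{-1}Y$, so $0<|\rho|\leq1$. The point $s=t=1/|\rho|$ lies in (\ref{closed}), and it represents the distribution with $|\cor(\xi,\eta)|=1$, that is, with a single construct. This is Theorem 1 of \citet{WR2001} for nonsingular $\Sigma_X$ and $\Sigma_Y$.

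\begin{thebibliography}{}

\bibitem[Bach and Jordan(2005)]{BJ2005}
Bach, F.~R. and M.~I. Jordan (2005).
A probabilistic interpretation of canonical correlation analysis.
Technical Report 688, Department of Statistics, University of California, Berkeley.

\bibitem[Bollen(1989)]{Bollen1989}
Bollen, K.~A. (1989).
\emph{Structural Equations with Latent Variables}. New York: Wiley.

\bibitem[Cook and Forzani(2020)]{CF2020}
Cook, R.~D. and L.~Forzani (2020).
Fundamentals of path analysis in the social sciences. arXiv:2011.06436.

\bibitem[Cook and Forzani(2023)]{CF2023}
Cook, R.~D. and L.~Forzani (2023).
On the role of partial least squares in path analysis for the social sciences.
\emph{Journal of Business Research 167}, 114132.

\bibitem[Dijkstra(2017)]{Dijkstra2017}
Dijkstra, T.~K. (2017).
A perfect match between a model and a mode.
In H.~Latan and R.~Noonan (Eds.), \emph{Partial Least Squares Path Modeling}, pp.~55--80. Cham: Springer.

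\bibitem[Henseler et~al.(2014)]{Henseler2014}
Henseler, J., T.~K. Dijkstra, M.~Sarstedt, C.~M. Ringle, A.~Diamantopoulos, D.~W. Straub, D.~J. Ketchen~Jr., J.~F. Hair, G.~T.~M. Hult, and R.~J. Calantone (2014).
Common beliefs and reality about PLS: Comments on R\"onkk\"o and Evermann (2013).
\emph{Organizational Research Methods 17}(2), 182--209.

\bibitem[Hotelling(1936)]{Hotelling1936}
Hotelling, H. (1936).
Relations between two sets of variates. \emph{Biometrika 28}, 321--377.

\bibitem[R\"onkk\"o et~al.(2016)]{Ronkko2016}
R\"onkk\"o, M., C.~N. McIntosh, J.~Antonakis, and J.~R. Edwards (2016).
Partial least squares path modeling: Time for some serious second thoughts.
\emph{Journal of Operations Management 47--48}, 9--27.

\bibitem[Spearman(1904)]{Spearman1904}
Spearman, C. (1904).
The proof and measurement of association between two things.
\emph{American Journal of Psychology 15}, 72--101.

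\bibitem[Wegelin and Richardson(2001)]{WR2001}
Wegelin, J.~A. and T.~S. Richardson (2001).
Cross-covariance modelling via DAGs with hidden variables.
In \emph{Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence}. arXiv:1301.2316.

\end{thebibliography}

\end{document}
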